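# The Cost of Errors and Omissions in Answers to Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisht, Bshouty and Khoury proved that a class that is closed under projection and learnable in time $t$ from membership and equivalence queries is learnable in time $O((\ell+t)^2n)$ when the teacher errs on $\ell$ points. Even when $t$ is known, their reduction uses $O(n)$ runs of the original learner for each faulty point.

We reduce this to $O(1)$ runs for an omitted answer, $O(\min(n,m))$ runs for a wrong membership answer, and none for a false counterexample. Here $m$ is the number of membership queries of the learner. If the learner can handle a target that is overwritten on one subcube, a wrong answer costs only $O(\log m)$ runs. The time is linear in $\ell$ and nearly linear in $t$, even when neither is known.

For classes closed under projection, these bounds are optimal among black-box reductions up to polylogarithmic factors. Without closure, and assuming one-way functions, wrong answers are strictly harder than omissions. This answers the general form of a question of Angluin, Kriķis, Sloan and Turán.

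## 1 Introduction

Angluin, Kriķis, Sloan and Turán [AKST97] considered exact learning from a teacher that omits some membership answers (*limited* queries) or falsifies them (*malicious* queries). They asked whether polynomial-time learnability in the first model implies it in the second.

Bisht, Bshouty and Khoury [BBK04] gave a positive answer for classes closed under projection. They run copies of an error-free learner $\mathcal A$ on the parts of a partition of $\{0,1\}^n$ and refine a part when its copy fails. If $\mathcal A$ takes time $t$, they handle $\ell$ omissions in time $O(n\ell t)$ (their Theorem 15). They handle $\ell$ errors in time $O((\ell+t)^2n)$ (their Theorem 17), or $O(n\ell t)$ when $t$ is known.

In this paper we show that the different kinds of faults have different costs. The table gives the number of copies of $\mathcal A$ per faulty point, where $\mathcal A$ asks $m$ membership queries.

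| Fault | [BBK04] | With projections | Lower bound with projections | With one patch |
|---|---|---|---|---|
| Omission | $O(n)$ | $O(1)$ | $\tilde\Omega(1)$ | $O(1)$ |
| Wrong membership answer | $O(n)$ | $O(\min(n,m))$ | $\tilde\Omega(\min(n,m))$ | $O(\log m)$ |
| False counterexample | $O(n)$ | $0$ | | $0$ |

A *patch* overwrites one subcube of the target with a constant. The last column applies to the known learners for $k$-term DNF and for multiplicity automata. Not knowing the parameters costs a factor $O(\log^3t)$ in time.

For a class that is only closed under projection, with $m\ge n$ and $t$ known, our bound for wrong membership answers equals that of [BBK04]. Our lower bound shows that no black-box reduction can do much better in this case.

We also show that the closure hypothesis cannot be dropped. If one-way functions exist, then for general classes the standard, limited and malicious models are all different.

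The partition method is due to [B97, BBK04], and tables of exceptions are used in [AKST97]. The closest later work is by Bennet and Bshouty [BB05]. They make attribute-efficient learners robust to corrupt oracles and also report improvements to the earlier algorithms. We could compare only with their abstract, so we cannot exclude an overlap with parts 1 and 2 of Theorem 4. We know of no earlier logarithmic overhead, black-box lower bound, or separation of the limited and malicious models. Separations for *random* faults were given by Feldman and Shah [FS09].

Sections 2 and 3 contain the preliminaries and the model. Section 4 explains how to run a learner on part of the domain, and Section 5 gives the algorithm. Section 6 proves the lower bound. Section 7 treats classes that are not closed under projection.

## 2 Preliminaries

A *partial assignment* $p$ fixes some variables to constants. We write $p(a)$ for the point $a$ with these variables overwritten, and put $f_p(a)=f(p(a))$. The points consistent with $p$ form a *cube*, whose *dimension* is the number of free variables. For a string $u$ of length at most $n$, the *prefix cube* $[u]$ consists of the points that begin with $u$.

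A class is *closed under projection* if it contains every $f_p$ whenever it contains $f$. It is *closed under perfect projection* if this holds for the $p$ that define prefix cubes. (In [BBK04] the variables are taken in the reverse order.) Logarithms are to base 2.

A *cell system* is a family of nonempty subsets of $\{0,1\}^n$, called *cells*, that includes $\{0,1\}^n$, together with a procedure Split. For a cell $P$ and a set $W\subseteq P$ with $|W|\ge2$, $\mathrm{Split}(P,W)$ partitions $P$ into at most four cells. The system is *separating* if no part ever contains all of $W$.

The *depth* $d(w)$ is the largest $d$ for which there are cells $P_1,\dots,P_d$ and a set $W\subseteq P_1$ of size at most $w$ such that

- $|W\cap P_i|\ge2$ for all $i$, and
- $P_{i+1}$ is contained in a part of $\mathrm{Split}(P_i,W\cap P_i)$ for all $i<d$.

**Fact 1** *The prefix cubes form a cell system with $d(w)\le n$. The cubes form a separating cell system with $d(w)\le\min(n,w)$.*

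**Proof.** Split a prefix cube on its first free variable. Split a general cube on a variable on which two points of $W$ differ. In both cases the dimension decreases. In the second case the number of points of $W$ in a part also decreases. $\square$

A *ring* is a set $[u]$, or a set $[u]\setminus[v]$ where $u$ is a proper prefix of $v$. The next lemma is the boolean version of the centroid decomposition of Arya et al. [AMNSW98].

**Lemma 2** *The rings form a separating cell system with $d(w)=O(\log w)$, and Split takes time $O(n|W|)$.*

**Proof.** Let $w=|W|$ and start with $y=u$. While $|W\cap[y]|>2w/3$, append to $y$ a bit that keeps at least half of these points. The process stops because $1\le 2w/3$. At that time
$$w/3<|W\cap[y]|\le 2w/3 .$$

If $P=[u]$, take the parts $[y]$ and $[u]\setminus[y]$. Now let $P=[u]\setminus[v]$. Since $[y]$ meets $P$, the string $v$ is not a prefix of $y$. If $y$ is a prefix of $v$, take $[u]\setminus[y]$ and $[y]\setminus[v]$. Otherwise, let $z$ be the longest common prefix of $y$ and $v$, where $z\beta$ is a prefix of $y$ and $z\bar\beta$ is a prefix of $v$. Take the nonempty sets among
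$$[u]\setminus[z],\qquad [z\bar\beta]\setminus[v],\qquad [z\beta]\setminus[y],\qquad [y].$$

Every part is a ring that is either contained in $[y]$ or disjoint from it. It therefore has at most $2w/3$ points of $W$. $\square$

In all three systems, the cell that contains a given point can be found in time $O(n)$. For cubes, the splits form a decision tree of depth at most $n$. A ring is a union of at most $n$ prefix cubes along one path, and these can be kept in a binary trie.

## 3 The Learning Model

A membership query $\mathrm{MQ}(a)$ asks for the value of the target $f$ at $a$. An equivalence query $\mathrm{EQ}(h)$, where $h$ is a circuit, is answered with YES or with a point $b$. The point is a *true* counterexample if $h(b)\ne f(b)$ and a *false* one otherwise. We allow three kinds of *faulty points* at once.

1. *Omissions:* at most $\ell_0$ points where MQ answers "?".
2. *Lies:* at most $\ell_1$ points where MQ gives the wrong value.
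3. At most $\ell_2$ points that EQ returns as false counterexamples. As in [BBK04], a point that has been returned as a true counterexample is never later returned as a false one.

Put $\ell=\ell_0+\ell_1+\ell_2$. The teacher says YES only if $h$ agrees with $f$ outside the faulty points. Our algorithm stops only on YES, so it learns $f$ exactly if the teacher insists on equality.

Throughout, $\mathcal A$ is a deterministic learner for a faultless teacher. It takes at most $t$ steps and asks at most $m\ge2$ membership queries and $e$ equivalence queries. These bounds hold for the target and for the projections of it that we use. We may assume that $\mathcal A$ stops only after YES. A query takes at least $n$ steps, so we also assume $nm\le t$ and $ne\le t$.

Time is counted on a random access machine. As in the bounds of [BBK04], the hypothesis is kept in place, and the learner pays only for changing it.

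## 4 Learning Inside a Cell

To run a *copy of $\mathcal A$ on a cube* $P$ with partial assignment $p$, we let it learn $f_p$. Its query $\mathrm{MQ}(a)$ becomes a query at the point $p(a)\in P$.

For a ring $P=[u]\setminus[v]$, let $p$ be the partial assignment of $[u]$. For a constant $\xi$, define
$$g(x)=\begin{cases}\xi&\text{if }p(x)\in[v],\\ f(p(x))&\text{otherwise.}\end{cases}$$
We say that $\mathcal A$ *tolerates a patch* if, for some fixed $\xi$, it learns all these functions and all perfect projections of $f$ within the bounds $t,m,e$. A copy on $P$ then learns $g$. We answer its query $\mathrm{MQ}(a)$ with $\xi$ if $p(a)\in[v]$. Otherwise the query becomes a query at $p(a)\in P$.

Only one patch is needed, however large $\ell$ is. With $\xi=1$, a patch turns a $k$-term DNF into a $(k+1)$-term DNF, so the learner of [BR95] applies. Also, for each $i$, fixing the first $i$ variables of $g$ gives at most one subfunction that does not arise in this way from $f_p$. Thus a patch adds at most one state per level to an ordered binary decision diagram or a multiplicity automaton. Decision trees, disjoint DNF and sparse polynomials over $GF(2)$ are all learnable as multiplicity automata [BBBKV00].

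From now on we regard the membership queries of a copy on $P$ as points of $P$. A copy *fails* if it tries to exceed $t$ steps or $m$ membership queries, receives its $e$th counterexample, or cannot continue.

**Fact 3** *A copy on $P$ does not fail if all its membership answers agree with $f$ and all its counterexamples are true counterexamples in $P$.*

**Proof.** The function that the copy is learning equals $f$ on $P$. Hence the copy sees a faultless teacher for that function. $\square$

## 5 The Algorithm with Omissions and Lies

The following is our main result.

**Theorem 4** *Let $\mathcal A$ learn $C$ with bounds $t,m,e$, and put*

1. *$R=1+n(\ell_0+\ell_1)$ if $C$ is closed under perfect projection;*
2. *$R=1+\ell_0+\ell_1\min(n,m)$ if $C$ is closed under projection;*
3. *$R=1+\ell_0+\ell_1\log m$ if $\mathcal A$ tolerates a patch.*

*Then $C$ is learnable from a faulty teacher by a deterministic algorithm that does not know $\ell_0,\ell_1,\ell_2$. It starts $O(R)$ copies of $\mathcal A$ and takes time $O((R+\ell_2)t)$. It asks $O(R(m+e)+\ell_2)$ membership queries and $O(Re+\ell_2)$ equivalence queries.*

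*If $t,m,e$ are also unknown, the time is $O((R+\ell_2)\,t\log^3t)$.*

For omissions alone, the logarithmic factor is not needed.

**Corollary 5** *In cases 2 and 3, $C$ is learnable from equivalence queries and membership queries with $\ell$ omissions in time $O((\ell+1)t)$, without knowledge of $\ell,t,m,e$.*

The algorithm appears in Figure 1. It keeps a partition into cells and runs one *trial* on each cell. It also keeps a set $U$ of unanswered points, a set $S$ of *suspects*, and a table $\tau$ of past counterexamples.

We do not isolate a doubtful point, since that can take $n$ splits. We separate doubtful points from each other, and once such a point is alone in its cell we try both of its values. If both values fail, another lie was involved, and the queries of the failed copies become the new suspects.

```
TRIAL(P)
 1. G ← U ∩ P. If |S ∩ P| ≤ 1, add S ∩ P to G.
 2. For each σ : G → {0,1} in turn, run a new copy on P until it fails:
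 3.    On MQ(a) with a ∈ G, answer σ(a).
 4.    On MQ(a) with a ∉ G, ask the teacher and pass on the answer.
       If it is "?", add a to U and end the trial as follows:
          if |U ∩ P| = 2, start a trial on each part of Split(P, U ∩ P);
          otherwise start a new trial on P.
 5.    On EQ(h), set h_P ← h and wait for a counterexample.
 6. When all the copies have failed, end the trial as follows:
 7.    (Cut) If |S ∩ P| ≥ 2, start a trial on each part of Split(P, S ∩ P).
 8.    (Refill) Otherwise add all membership queries of these copies to S,
       and start a new trial on P.

ROBUST-LEARN
 9. Let U, S and τ be empty. Start TRIAL({0,1}^n).
10. When all running trials wait, ask EQ(H). Here H(x) = τ(x) if this is
    defined, and otherwise H(x) = h_P(x) for the cell P that contains x.
11. If the answer is YES, output H. If it is b, set τ(b) ← 1 − H(b).
12. If b was not in the table before, ask MQ(b); if the answer is τ(b),
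    hand b as a counterexample to the copy whose cell contains b.
13. Go to 10.
```

Figure 1: *Learning with omissions, lies and false counterexamples.*

In the following claims we assume that the cell system is separating or that $\ell_0=0$. We fix an arbitrary finite part of an execution and write $d=d(4m+1)$.

**Claim 6** *At the start of a trial on $P$ we have $|U\cap P|\le1$ and $|S\cap P|\le4m+1$. These two sets do not change until the trial ends. The trial starts at most four copies.*

**Proof.** We use induction over the trials. The running trials have disjoint cells, and each changes $U$ and $S$ only inside its own cell and only when it ends.

If $U\cap P$ gets a second point, step 4 separates the two points. Hence $|G|\le2$, and there are at most four copies. A refill adds at most $4m$ suspects to a cell that has at most one. $\square$

**Claim 7** *If a trial on $P$ reaches step 6, then $P$ contains a lie. There are at most $2\ell_1$ refills.*

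**Proof.** Consider the copy whose guess $\sigma$ agrees with $f$. By Fact 3, it received a wrong membership answer or a false counterexample. A point $b$ is handed to it only if the teacher's answer to $\mathrm{MQ}(b)$ is $1-h_P(b)$. So a false counterexample that is handed over is a lie. It follows that there is a lie $z\in P$ such that

(i) the copy asked $\mathrm{MQ}(z)$ and $z\notin G$, or

(ii) $z$ was handed to the copy.

Suppose the trial ends in a refill. Then $S\cap P\subseteq G$ during the trial, so in case (i) the refill puts a new lie into $S$. Points never leave $S$, so this happens at most $\ell_1$ times. Case (ii) happens at most $\ell_1$ times because step 12 hands over each point at most once. $\square$

**Claim 8** *There are at most $4\ell_1d$ cuts.*

**Proof.** Arrange the trials in a tree, where the children of a trial are the trials that it starts. If neither of two trials is an ancestor of the other, their cells are disjoint.

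Let $\Gamma$ be the set of trials whose cells contain a lie. By Claim 7, all cuts occur in $\Gamma$, so we may assume that $\Gamma$ is nonempty. It is a subtree that contains the root and has at most $\ell_1$ leaves.

In $\Gamma$, mark the root, the children of nodes that have two or more children in $\Gamma$, and the children of refills. The number of marked nodes is at most
$$1+2(\ell_1-1)+2\ell_1<4\ell_1 .$$
Deleting the edges that enter marked nodes breaks $\Gamma$ into fewer than $4\ell_1$ downward paths.

On such a path, only the last trial can end in a refill. Let $W$ be the set of suspects in the first cell of the path when its trial starts. Then $|W|\le4m+1$, and every trial of the path, with cell $P'$, starts with $S\cap P'=W\cap P'$. By the definition of depth, the path contains at most $d$ cuts. $\square$

**Claim 9** *If $N$ copies are started, then at most $Ne+\ell_0+\ell_1+2\ell_2+1$ equivalence queries are asked.*

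**Proof.** At most $Ne$ counterexamples are handed to copies. Suppose $b$ is returned for the first time and is not handed over. Then $b$ is a false counterexample, or $\mathrm{MQ}(b)$ did not return $f(b)$. This happens at most $\ell$ times.

After $b$ is returned as a true counterexample, we have $\tau(b)=f(b)$, and $b$ cannot be returned again. After it is returned as a false one, we have $\tau(b)\neq f(b)$, so its next return is true. Hence there are at most $\ell_2$ repeated returns. $\square$

**Proof of Theorem 4.** In case 1, use prefix cubes and replace every "?" by 0, so that omissions are counted among the lies. In case 2 use cubes, and in case 3 use rings.

At most $\ell_0$ trials end in step 4, since each adds a new point to $U$. Every trial has at most four children. By Claims 7 and 8, the number of trials is at most
$$1+4(\ell_0+2\ell_1+4\ell_1d).$$
This is $O(R)$ by Fact 1 and Lemma 2. Claims 6 and 9 now give the bounds on copies and queries. In particular the algorithm stops, and it stops only on YES.

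A trial, including its split, takes time $O(t+nm)=O(t)$. A counterexample costs $O(n)$ steps and at most one evaluation of some $h_P$. If it is handed over, we charge the evaluation to the steps in which the copy wrote $h_P$. The other $O(\ell)$ counterexamples cost $O(t)$ each. The total time is $T=O((R+\ell_2)t)$.

If $t,m,e$ are unknown, we work in stages $k=1,2,\dots$. In stage $k$, for all $1\le i\le j\le k$, run the algorithm from the beginning for $\lfloor2^k/j^3\rfloor$ steps with the bounds $(n2^j,2^i,2^j)$ in place of $(t,m,e)$. Stop at the first YES.

Stage $k$ takes time $O(2^k)$. The choice $j=\lceil\log(t/n)\rceil$, $i=\lceil\log m\rceil$ gives valid bounds, and its run needs $O(T)$ steps. So we stop by a stage with $2^k=O(T\log^3t)$. $\square$

**Proof of Corollary 5.** There are no lies, so the copy with the right guess never fails and $S$ stays empty. Each trial has at most two copies. Start them together and impose no bounds on them. At every moment, use the copy that has taken fewer steps among those that can continue, both for running and for supplying $h_P$. The right copy takes at most $t$ steps, so the other takes $O(t)$. There are $O(\ell+1)$ trials. $\square$

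## 6 A Lower Bound for Black-Box Reductions

A *black-box reduction* is a randomized algorithm $\mathcal B$ with unlimited computing power. It knows $n,m,e,\ell$ and has access to the teacher. It can start copies of $\mathcal A$, read their queries and the truth tables of their hypotheses, and give them arbitrary answers. Rewinding a copy counts as starting a new one. It has no other information about $\mathcal A$ or $C$.

It must work for every projection-closed class $C$ on $\{0,1\}^n$, every learner $\mathcal A$ for $C$ with query bounds $m,e$, and every target in $C$. With probability at least $2/3$, its output must be correct outside the faulty points. The reductions of [BBK04] and of Theorem 4 use $\mathcal A$ in this way.

**Theorem 10** *There is a constant $K$ with the following property. Let $\lambda=\lceil\log(n\ell Q)\rceil$, and suppose $\min(n,m,\ell)\ge K\lambda$ and $e\ge n$. Let $\mathcal B$ be a black-box reduction that asks at most $Q$ queries and starts at most $Q$ copies.*

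1. *If $\mathcal B$ tolerates $\ell$ omissions, it starts $\Omega(\ell/\lambda^2)$ copies in some execution.*
2. *If $\mathcal B$ tolerates $\ell$ lies, it starts $\Omega(\ell\min(n,m)/\lambda^5)$ copies in some execution.*

*Both bounds hold even if all counterexamples are true.*

We construct a learner that, on a cube with many points of a certain set $X$, gives a useful hypothesis only after it receives correct values on $X$. The teacher hides these values. The reduction must then cover almost the whole domain with cubes that have few points of $X$.

We need two lemmas, which are proved in the Appendix. Call a set *thin* if it contains at most a $1/100$ fraction of every cube of dimension at least 10. The first lemma is related to the bounds for covering the complement of a small set exactly in [BBK04, Lemma 6] and [MTZ06]. Here many points must remain uncovered.

**Lemma 11** *Let $n\ge K_0\lambda$ for a sufficiently large constant $K_0$, and let $L\geq1$ satisfy $nL\le2^\lambda$. There are thin sets $Z,D\subseteq\{0,1\}^n$ with $|Z|=L$ and $|D|=nL$ such that each of the following leaves at least $2^{10\lambda}$ points uncovered:*

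1. *any family of at most $L/(64\lambda^2)$ cubes, each with fewer than $2\lambda$ points of $Z$;*
2. *any family of at most $nL/(16000\lambda^4)$ cubes, each with fewer than $n/2$ points of $D$.*

The second lemma lets the learner recognize which projection it is learning. Put $d_0=\lceil\log(100n)\rceil$ and $M=20000n$.

**Lemma 12** *Let $X$ be thin and $n$ sufficiently large. Choose a function $r:\{0,1\}^n\to\{0,1\}$ and points $a_1,\dots,a_M$ uniformly and independently. With probability at least $0.99$, the following holds for every $f$ that agrees with $r$ outside $X$ and every $p$ of dimension greater than $d_0$. Among the partial assignments $q$ of dimension greater than $d_0$, the unique minimizer of $|\{i:r_q(a_i)\ne f_p(a_i)\}|$ is $p$.*

We first treat the case $m\ge c_1n$, where $c_1$ is the constant in Claim 13. Here we use only $n\ell Q\le2^\lambda$ and $\min(n,\ell)\ge K_0\lambda$. Choose the parameters as follows.

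| | $L$ | $X$ | $k$ | $\rho$ | $N$ | Teacher's answer on $X$ |
|---|---|---|---|---|---|---|
| Omissions | $\ell$ | $Z$ | $2\lambda$ | $1/2$ | $L/(64\lambda^2)$ | ? |
| Lies | $\lfloor\ell/(40\lambda)\rfloor$ | $D$ | $\lceil n/2\rceil$ | $4\lambda/n$ | $nL/(16000\lambda^4)$ | 0 |

Choose $r$ and the $a_i$ as in Lemma 12. The target $f$ equals $r$ outside $X$. At each point of $X$, independently, $f$ is 1 with probability $\rho$. In both rows, a fixed guess for the values of $f$ at $k$ points of $X$ is right with probability at most $(1-\rho)^k\le2^{-2\lambda}$.

Let $C$ consist of the zero function and all projections of $f$. Call a cube *light* if it has fewer than $k$ points of $X$, and *heavy* otherwise. The learner $\mathcal A$ depends on $f$, $r$ and the $a_i$, and has three phases.

1. *Search for relevant variables*, as in [BHL95]. Start with $J=\emptyset$. Query the points that are zero outside $J$, and propose the function of the variables in $J$ that these answers define. Given a counterexample $b$, do a binary search between $b$ and the point obtained by zeroing $b$ outside $J$. This finds a new relevant variable, which is added to $J$. Repeat until the answer is YES or $|J|>d_0$.
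2. *Identify the cube.* Query $a_1,\dots,a_M$. Among the partial assignments of dimension greater than $d_0$, choose the first $p$ for which $r_p$ disagrees with the fewest answers. Let $P$ be its cube.
3. *Give the final hypothesis.* If $P$ is light, query all of $P\cap X$. Propose $g_p$, where $g$ equals $r$ on $P\setminus X$ and equals the answers on $P\cap X$. If $P$ is heavy, query the first $k$ points of $P\cap X$. Propose $f_p$ if all $k$ answers agree with $f$, and propose 0 otherwise.

**Claim 13** *If the conclusion of Lemma 12 holds, then $\mathcal A$ learns $C$ with at most $c_1n$ membership queries and $d_0+2\le n$ equivalence queries, for an absolute constant $c_1$.*

**Proof.** If phase 1 does not end with YES, the target is some $f_p$ with more than $d_0$ relevant variables. Then phase 2 finds $p$, and phase 3 proposes $f_p$. The number of membership queries is $O(2^{d_0}+d_0\log n)+M+k=O(n)$. $\square$

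The teacher answers membership queries by $r$ outside $X$, and as in the table on $X$. It answers $\mathrm{EQ}(H)$ with the first point outside $X$ where $H\ne r$. If there is no such point, we say that $\mathcal B$ *wins*, and the teacher continues in any legal way. We treat the output of $\mathcal B$ as one more equivalence query.

**Claim 14** *Stop $\mathcal B$ when it wins, or before it exceeds $Q+1$ queries, $Q$ copies, or $N$ final hypotheses of copies. Then it wins with probability at most $0.02$.*

**Proof.** Consider the modified experiment in which a copy with a heavy cube always proposes 0. This experiment is independent of the values of $f$ on $X$. It coincides with the real one unless some copy with a heavy cube receives $k$ correct values in phase 3. That event has probability at most $Q2^{-2\lambda}\le0.01$.

Fix the $a_i$ and the coins of $\mathcal B$. The modified experiment now depends only on $r$. Record the following, in the order in which they occur:

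- each answer of the teacher, using at most $n+1$ bits;
- each partial assignment chosen in phase 2, using $2n$ bits;
- for each final hypothesis on a light cube $P$, the values of $r$ at the points of $P\setminus X$ that lie in no earlier such cube.

The experiment can be replayed from this record. If $\mathcal B$ wins, its last hypothesis gives $r$ outside $X$. So the record, followed by the values of $r$ on $X$, determines $r$.

By Lemma 11, at least $2^{10\lambda}-2^\lambda$ points lie outside $X$ and outside all the recorded light cubes. The description of $r$ therefore has length at most
$$2^n-(2^{10\lambda}-2^\lambda)+(Q+1)(n+1)+2nQ\le 2^n-8 .$$
Less than a $2^{-7}$ fraction of all functions $r$ have such a description. $\square$

**Proof of Theorem 10.** Suppose first that $m\ge c_1n$. In the first row of the table there are $\ell$ omissions. In the second row the expected number of lies is $4\lambda L\le\ell/10$, so there are at most $\ell$ lies with probability at least $0.9$.

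By Claim 13, the learner and the teacher are both legal with probability at least $0.89$. If $\mathcal B$ never obtained more than $N$ final hypotheses on a legal instance, it would win within the limits of Claim 14 with probability at least $0.89\cdot2/3$. This contradicts the claim. The two values of $N$ are $\Omega(\ell/\lambda^2)$ and $\Omega(n\ell/\lambda^5)$.

For $m<c_1n$, put $n'=\lfloor m/c_1\rfloor$ and carry out the construction on $n'$ variables $x$, with the same $\lambda$. Call the remaining variables $y$. The class
$$C^*=\Big\{g(x)\wedge\bigwedge_{i\in I}\bar y_i\ :\ g\in C,\ I\subseteq\{1,\dots,n-n'\}\Big\}$$
is closed under projection.

To learn $C^*$, run $\mathcal A$ with $y=0$ in its membership queries. Conjoin its hypotheses with $\bigwedge_{i\in I'}\bar y_i$, where $I'$ initially contains all indices. If a counterexample $(x,y)$ has $y_i=1$ for some $i\in I'$, it is a positive example, so delete all such $i$ from $I'$ and ask again. Otherwise $x$ is a counterexample for $\mathcal A$. This learner asks at most $m$ membership queries and $n$ equivalence queries, and a copy of it uses one copy of $\mathcal A$.

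A teacher for $f\wedge\bigwedge_i\bar y_i$ can be simulated from a teacher for $f$ with the same number of faults, since this target is known to be 0 when $y\ne0$. Thus $\mathcal B$ yields a reduction for the instances on $n'$ variables, and the first case applies with $n'=\Theta(m)$. $\square$

The proof counts only copies that reach their final hypothesis. If we insert $t$ idle steps just before that hypothesis, the reduction must simulate $\Omega(Nt)$ steps. So the lower bound also applies to the overhead in time.

## 7 Learning without Closure under Projection

**Theorem 15** *Assume that one-way functions exist. Then there are classes $C_1,C_2$ of polynomial-size circuits such that, with truthful equivalence queries:*

1. *$C_1$ is learnable in polynomial time with limited membership queries, but not with malicious ones.*
2. *$C_2$ is learnable in polynomial time with standard membership queries, but not with limited ones.*

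By [GGM86, HILL99], the assumption gives polynomial-time computable functions $F_s:\{0,1\}^{\kappa+1}\to\{0,1\}$, for $s\in\{0,1\}^\kappa$, that are pseudorandom. That is, no polynomial-time oracle algorithm distinguishes $F_s$, with $s$ random, from a random function with non-negligible advantage.

Placing the key of such a function inside the concept is a known technique; see [FS09, F09]. We use an encoding of the key that a few lies remove completely, while omissions leave only a short list of candidates.

**Proof.** Let $n=\kappa+2$. For a string $u$ of length at most $\kappa$, put $\langle u\rangle=u10^{\kappa-|u|}$. Each class has one concept $f_s$ for every key $s$, and $f_s(1,y)=F_s(y)$.

- In $C_1$, $f_s(0,y)=1$ exactly when $y=\langle u\rangle$ for a nonempty prefix $u$ of $s$.
- In $C_2$, $f_s(0,y)=1$ exactly when $y=\langle0^i\rangle$ for some $i$ with $s_i=1$.

The class $C_2$ is learned with $\kappa$ standard membership queries.

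To learn $C_1$ with $\ell$ omissions, start by keeping the empty string. For every kept string $u$ shorter than $\kappa$, query $(0,\langle u0\rangle)$ and $(0,\langle u1\rangle)$. Keep the extensions whose answer is 1 or "?". Every kept string is a prefix of $s$ or corresponds to an omission, so there are $O(\kappa+\ell)$ queries. At most $\ell+1$ strings of length $\kappa$ are kept, and $s$ is among them. Ask an equivalence query for each.

For the negative results, let the teacher for $C_1$ answer 0 on every point $(0,y)$. Let the teacher for $C_2$ omit the points $(0,\langle0^i\rangle)$ for $1\le i\le\kappa$. In each case there are $\kappa$ faults, and the answers on the points $(0,y)$ do not depend on $s$.

Suppose a learner succeeds against $\kappa$ faults with probability at least $2/3$ in polynomial time $T$. Given an oracle $\varphi$, simulate the learner for $T$ steps, answering $\mathrm{MQ}(1,y)$ by $\varphi(y)$. For each hypothesis $h$, including the output, take the first $\kappa$ strings $y$ at which $\varphi$ has not yet been evaluated. If $h(1,y)=\varphi(y)$ for all of them, accept. Otherwise return a point of disagreement as the counterexample. Reject if the simulation ends without acceptance.

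If $\varphi$ is random, we accept with probability at most $(T+1)2^{-\kappa}$. If $\varphi=F_s$, the learner sees a legal teacher until we accept, and a correct output causes acceptance. So we accept with probability at least $2/3$. This contradicts pseudorandomness. $\square$

An unconditional proof of Theorem 15 would imply $\mathrm P\ne\mathrm{NP}$. Indeed, if $\mathrm P=\mathrm{NP}$, then polynomial-size circuits are learnable in polynomial time from equivalence queries alone [BCGKT96].

## 8 Appendix

We use the following standard bounds for a sum $Y$ of $w$ independent variables with values in $[0,1]$.

- $\Pr[Y\le \mathbf EY/2]\le\exp(-\mathbf EY/8)$.
- $\Pr[Y\ge a]\le2^{-a}$ for $a\ge6\,\mathbf EY$.
- A deviation of $\varepsilon w$ from the mean in a given direction has probability at most $\exp(-2\varepsilon^2w)$.

**Proof of Lemma 11.** Put $\gamma=20\lambda/n\le1/2$. Choose *centers* $z_1,\dots,z_L$ uniformly and independently. Let $\mu_i$ be the distribution obtained by flipping each bit of $z_i$ independently with probability $\gamma$, and let $\mu$ be the average of the $\mu_i$.

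We claim that, with positive probability, the following hold for all cubes $P'$ that fix $j\le\lambda$ variables.

(a) Any two centers are at distance greater than $n/4$.

(b) If $L2^{-j}\ge32\lambda^2$, then $P'$ contains at least $16\lambda^2$ centers.

(c) $\sum_i\min(1,\mu_i(P')/\gamma)\le6(j+1)L2^{-j}+3\lambda^2$.

Property (a) fails with probability at most $L^2\exp(-n/8)$. For one cube, (b) fails with probability at most $\exp(-4\lambda^2)$.

For (c), draw $z_i$ and then $x\sim\mu_i$. The point $x$ is uniform. Given $x\in P'$, the probability that $z_i\notin P'$ is at most $j\gamma$. Hence the $i$th summand has expectation at most
$$\Pr[z_i\in P']+\frac{\Pr[x\in P',\ z_i\notin P']}{\gamma}\le(j+1)2^{-j}.$$
So, for one cube, (c) fails with probability at most $2^{-3\lambda^2}$. There are at most $(2n+1)^\lambda\le2^{2\lambda^2}$ cubes $P'$, and a union bound proves the claim.

Fix such centers. Let $Z$ be the set of centers, and let $D$ be the set of points at distance 1 from a center. By (a), $|Z|=L$ and $|D|=nL$.

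A cube of dimension $\delta$ with $10\le\delta\le n/4-2$ contains at most one center and meets the neighbors of at most one center. It thus has at most $\delta<2^\delta/100$ points of $D$. For larger $\delta$, both sets have size at most $2^\lambda\le2^\delta/100$. So $Z$ and $D$ are thin.

Now let $P$ be a cube with fewer than $16\lambda^2$ centers. If $P$ fixes at most $\lambda$ variables, put $P'=P$. Otherwise obtain $P'\supseteq P$ by keeping exactly $\lambda$ of the fixed variables. Let $j$ be the number of variables that $P'$ fixes. Then
$$L2^{-j}<32\lambda^2,\tag{1}$$
by (b) in the first case and by $L\le2^\lambda$ in the second.

For part 1, inequality (1) shows that each cube of the family covers less than a $32\lambda^2/L$ fraction of the domain. So at least $2^{n-1}\ge2^{10\lambda}$ points remain uncovered.

For part 2, let $P$ have fewer than $n/2$ points of $D$. If $P$ contains a center, it contains one neighbor of that center for each free variable. It therefore fixes more than $n/2$ variables, and
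$$\mu(P)\le(1-\gamma)^{n/2}\le\exp(-10\lambda)\le\frac1{nL}.$$
If $P$ contains no center, then $\mu_i(P)\le\min(\gamma,\mu_i(P'))$ for every $i$. By (c) and (1),
$$\mu(P)\le\frac\gamma L\big(192(\lambda+1)\lambda^2+3\lambda^2\big)\le\frac{8000\lambda^4}{nL}.$$

Thus the uncovered set has $\mu$-measure at least $1/2$. Each point has measure at most $(1-\gamma)^n\le\exp(-20\lambda)$, so this set has at least $2^{10\lambda}$ points. $\square$

**Proof of Lemma 12.** Take two distinct cubes with the same free variables and dimension $\delta\ge d_0$. They are disjoint. So $r$ differs on at least a quarter of the pairs of corresponding points, except with probability $\exp(-2^\delta/8)\le\exp(-12n)$. There are at most $9^n$ pairs of cubes. Hence, except with exponentially small probability, this holds for all of them. Fix such an $r$.

Let $p\ne q$ have dimensions greater than $d_0$. If they have the same free variables, then $r_p$ and $r_q$ differ on at least a quarter of the domain. Otherwise, by symmetry, we may assume that some $x_i$ is free in $p$ and fixed in $q$. Apply the previous paragraph to the two halves of the cube of $p$. The function $r_p$ changes along at least a quarter of the edges in direction $i$, while $r_q$ changes along none. So in both cases $r_p$ and $r_q$ differ on at least an eighth of the domain.

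Since $X$ is thin, a uniform point $a$ satisfies $p(a)\in X$ with probability at most $0.01$. For a sample of $M$ points, a deviation of $0.01$ in a given direction has probability at most $\exp(-4n)$. By a union bound, except with exponentially small probability, the following hold for all $p\ne q$ of dimension greater than $d_0$:

- $r_p(a_i)\ne r_q(a_i)$ for at least $0.1M$ indices $i$;
- $p(a_i)\in X$ for at most $0.02M$ indices $i$.

Then $f_p$ disagrees with $r_p$ on at most $0.02M$ of the points $a_i$, and with every other $r_q$ on at least $0.08M$ of them. $\square$
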